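# Testing Functional Restrictions in the Presence of Rough Infinite Dimensional Nuisance Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We test whether an unknown function belongs to a reproducing kernel Hilbert space (RKHS), using dependent data and possibly infinitely many instruments. The projected score test of Sancetta (2016) is shown to be valid for every bounded kernel, with no condition on eigenvalue decay, if the projections of the instruments lie in the RKHS. When they do not, that test can reject a true null with probability tending to one. We then construct a recursive statistic that needs no smoothness of the projections and no rate for estimating them. For martingale difference scores, smooth strongly convex losses and any bounded kernel, it is asymptotically equivalent to the statistic that knows both the nuisance function and the projections. An extension gives a feasible test for conditional quantiles.

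## 1 Introduction

Consider forecasting a binary series $Y_i\in\{-1,1\}$ from covariates $X_i$, which may include lagged outcomes. A natural loss is $\ln(1+\exp\{-Y_i\mu(X_i)\})$. A forecaster believes that $\mu$ is additive and does not involve the first covariate:
$$\mu(X)=\sum_{k=2}^K f^{(k)}\big(X^{(k)}\big).$$
To check this belief, one can fit the restricted model and correlate its scores with some instruments $h(X_i)$. The unknown functions $f^{(k)}$ are nuisance parameters. The usual way to remove their effect is to subtract from $h$ its weighted $L_2$ projection $\Pi h$ on the null model.

Sancetta (2016, Theorem 4) justifies this procedure when the null model is an RKHS $\mathcal R_0$. The kernel must have an expansion $\sum_v\lambda_v^2\varphi_v(s)\varphi_v(t)$ with uniformly bounded features, $\lambda_v\lesssim v^{-\eta}$ and $\eta>3/2$. This excludes components that have just one square integrable derivative.

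The argument also treats $\Pi h$ as an element of $\mathcal R_0$. This is a substantial restriction. The projection is determined by the joint law of the covariates, and it can be rough however smooth $\mu$ and $h$ are.

We obtain the following results.

1. If $\Pi h$ lies in $\mathcal R_0$, the original test is valid for every bounded kernel, a wider range of penalties and infinitely many instruments (Theorem 1).
2. Otherwise its size can tend to one, even for i.i.d. Gaussian regression and arbitrarily large $\eta$ (Proposition 1).
3. A recursive statistic has the desired limit for every bounded kernel when $\Pi h$ is merely square integrable (Theorem 2). This is the main result. It requires martingale difference scores.
4. The recursive statistic extends to the quantile loss, with no smoothness of the conditional density in the covariates (Theorem 3).

### 1.1 Relation to the Literature

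Projected score processes for semiparametric hypotheses are studied by Bickel et al. (2006), Sancetta (2016, 2022) and Hudson et al. (2021). Numbered statements of Sancetta (2016) refer to the arXiv text.

The closest recent test is that of Escanciano (2026). It allows generic nuisance estimators and an RKHS ball of instruments. It assumes i.i.d. data and a bounded projection, and the product of the estimation errors for the regression function and the projection must be $o_p(n^{-1/2})$. Product rates also appear in debiased inference for time series (Yu et al., 2026). Liu et al. (2026) instead limit the size of the test sample relative to the accuracy of the fit. Theorem 2 needs no product rate, and it tests on all but a vanishing fraction of the sample. In exchange, it uses the RKHS structure of the null.

Two earlier insights underlie our results. Shah and Peters (2020) use the fact that summable eigenvalues already give kernel ridge regression a mean square error of $o(n^{-1/2})$. Theorem 1 rests on the same phenomenon. Hirshberg and Wager (2021) show that balancing weights remove the need for a smooth Riesz representer, for linear functionals of a conditional mean and i.i.d. data. For independent data and the square loss, Theorem 2 should be viewed as a version of their finding. Its contribution is to cover, simultaneously, feedback from outcomes to later covariates, nonlinear scores and unbounded projections.

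Recursively built decorrelating weights are used for linear models by Deshpande et al. (2018, 2023). Our two recursions are variants of least mean squares (Cesa-Bianchi et al., 1996) and of online gradient descent with adaptive steps (Zinkevich, 2003; Duchi et al., 2011). We analyse them with the customary squared norm identities. Dependence is handled by the decomposition of Gordin (1969).

### 1.2 Outline

Section 2 defines the statistics and Section 3 states the results. Section 4 discusses the conditions and power. Section 5 treats the quantile loss. Proofs are in the Appendix.

## 2 The Inference Problem

Let $Z_i=(Y_i,X_i)$, $i\in\mathbb Z$, be stationary with marginal law $P$. The response is real and $X_i$ takes values in a standard Borel space $\mathcal X$. Write $P_n$ for the empirical measure of $Z_1,\dots,Z_n$, and $|\cdot|_p$ for the $L_p$ norm (the supremum norm if $p=\infty$).

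For a loss $L(z,t)$, put $\ell_\mu(z)=L(z,\mu(x))$. Let $\partial^j\ell_\mu(z)$ be the $j$th derivative in $t$ at $t=\mu(x)$. Under the null, the target $\mu_0$ lies in $\mathcal R_0(B)$, the closed ball of a given radius $B$ in $\mathcal R_0$. The score is $\varepsilon_i=\partial\ell_{\mu_0}(Z_i)$. The restricted estimator $\hat\mu_n$ is a measurable minimizer of $P_n\ell_\mu$ over $\mathcal R_0(B)$.

### 2.1 Motivation

For an estimator $\hat\mu=\mu_0+\delta$ and corrected instruments $r_i$,
$$\sum_i\partial\ell_{\hat\mu}(Z_i)r_i=\sum_i\varepsilon_ir_i+\sum_i\partial^2\ell_{\mu_0}(Z_i)\delta(X_i)r_i+O\Big(\sum_i\delta(X_i)^2|r_i|\Big).$$
To make the second term negligible, we want the $r_i$ to be nearly orthogonal to $\mathcal R_0$ in the sample. A lightly penalized regression achieves this. However, it makes $r_i$ depend on future covariates, so the first term need not be a martingale. We shall obtain near orthogonality from a recursion that looks only at the past.

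The third term raises a separate problem. The $r_i$ need not be bounded, so an $L_2$ rate for $\delta$ does not control it. We shall linearize the score around a second estimator, which gives more weight to observations with large $|r_i|$.

### 2.2 Additional Notation

Let $C$ be the kernel of $\mathcal R_0$, let $\|\cdot\|$ be its norm, and set
$$\Phi(x)=C(\cdot,x),\qquad \Sigma=P\,\Phi\otimes\Phi,\qquad \Sigma_n=P_n\Phi\otimes\Phi .$$
Additive models correspond to sums of kernels.

The instruments are collected in one map $h:\mathcal X\to\mathbb K$, where $\mathbb K$ is a separable Hilbert space with norm $|\cdot|$. The $R$ instruments of Sancetta (2016) correspond to $h=R^{-1/2}(h^{(1)},\dots,h^{(R)})$. Taking $h$ to be the feature map of a second kernel uses the whole unit ball of that kernel's RKHS.

The space $\mathcal R_0\otimes\mathbb K$ consists of the $\mathbb K$-valued functions whose coordinates are in $\mathcal R_0$ and have square summable norms. Its norm is also written $\|\cdot\|$. Operators on $\mathcal R_0$, and inner products with $f\in\mathcal R_0$, act coordinatewise. Thus $\langle\xi,f\rangle\in\mathbb K$ and $|\langle\xi,f\rangle|\le\|\xi\|\|f\|$.

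Let $w(x)=\mathbb E[\partial^2\ell_{\mu_0}(Z)\mid X=x]$. Define $\Pi h$ as the orthogonal projection of $h$ on the *closure* of $\mathcal R_0\otimes\mathbb K$ in $L_2(w\,dP;\mathbb K)$. Put
$$q=h-\Pi h,\qquad q_i=q(X_i),\qquad \Omega=\mathbb E\,\varepsilon_1^2\,q_1\otimes q_1 .$$

### 2.3 The Testing Problem

**The projected statistic.** Let $\hat g$ minimize $P_n\partial^2\ell_{\hat\mu_n}|h-\nu|^2+\rho\|\nu\|^2$ over $\nu\in\mathcal R_0\otimes\mathbb K$. Define
$$\hat T_n=\sqrt n\,P_n\partial\ell_{\hat\mu_n}(h-\hat g),\qquad \hat\Omega_n=P_n(\partial\ell_{\hat\mu_n})^2(h-\hat g)\otimes(h-\hat g).$$
Then $|\hat T_n|^2$ is the statistic of Sancetta (2016), with the scaling and covariance used in the proofs of that paper.

**The recursive statistic.** Choose any integers $m\to\infty$ with $m=o(n)$. Let $\bar w\ge1$ bound the second derivative of the loss, and let $\gamma=2\bar w$. From the first $m$ observations compute $\hat\mu_m$ and
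$$A=\gamma I+\sqrt m\,\Sigma_m,\qquad k(\cdot,x)=A^{-1}\Phi(x).$$
The function $k$ is the reproducing kernel of $\mathcal R_0$ under the norm $\|f\|_A^2=\langle f,Af\rangle$.

Start from $\nu_m=0$, $\theta_m=\hat\mu_m$ and $V_m=1$. For $i=m+1,\dots,n$, let $t_i$ be the point of $[-B,B]$ nearest to $\theta_{i-1}(X_i)$, and set
$$\psi_i=\partial_tL(Z_i,t_i),\qquad \hat W_i=\partial_t^2L(Z_i,t_i),\qquad \kappa_i=\bar w\,k(X_i,X_i).$$
The instrument is corrected by
$$r_i=h(X_i)-\nu_{i-1}(X_i),\qquad \nu_i=\nu_{i-1}+\hat W_i\,k(\cdot,X_i)\,r_i. \tag{1}$$
With $a_i=1+|r_i|$, the linearization point is updated by
$$V_i=V_{i-1}+a_i^2\kappa_i,\qquad s_i=\bar w^{1/2}(nV_i)^{-1/4},\qquad \theta_i=\theta_{i-1}-s_ia_i\psi_i\,k(\cdot,X_i). \tag{2}$$
Finally, put $e_i=\psi_i+\hat W_i\{\hat\mu_m(X_i)-t_i\}$ and
$$\tilde T_n=\frac1{\sqrt{n-m}}\sum_{i=m+1}^ne_ir_i,\qquad \tilde\Omega_n=\frac1{n-m}\sum_{i=m+1}^n\psi_i^2\,r_i\otimes r_i .$$
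None of these choices depends on the eigenvalues of the kernel or on the regularity of $\Pi h$.

#### 2.3.1 Matrix Implementation

Let $\mathbf C$ be the kernel matrix of the first $m$ covariates and $\mathbf c(x)=(C(X_j,x))_{j\le m}$. Then
$$k(x,x')=\gamma^{-1}\big\{C(x,x')-\mathbf c(x)^T(\mathbf C+\gamma\sqrt m\,\mathbf I)^{-1}\mathbf c(x')\big\}.$$
For $m<i,j\le n$, let $\mathbf H$ have entries $\langle h(X_i),h(X_j)\rangle$. Let $\mathbf L$ be lower triangular, with unit diagonal and entries $\hat W_jk(X_i,X_j)$ for $j<i$.

The Gram matrix of the $r_i$ is $\mathbf G=\mathbf L^{-1}\mathbf H\mathbf L^{-T}$, and it can be filled in as the recursion proceeds. The statistic is $|\tilde T_n|^2=\mathbf e^T\mathbf G\mathbf e/(n-m)$. The nonzero eigenvalues of $\tilde\Omega_n$ are those of the matrix with entries $\psi_iG_{ij}\psi_j/(n-m)$.

## 3 Asymptotic Analysis

### 3.1 Conditions

The symbol $\lesssim$ hides nonrandom constants that do not depend on $n$ or $i$.

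**Condition 1.** The space $\mathcal R_0$ is separable, $C$ is measurable, and $C(x,x)\le1$. The map $h$ is measurable and bounded.

Any bounded kernel can be rescaled to have $C(x,x)\le 1$.

**Condition 2.** For $t\in[-B,B]$, we have $0<c\le\partial_t^2L(z,t)\le\bar w<\infty$, and $\partial_t^2L(z,t)$ is Lipschitz in $t$ uniformly in $z$.

The next two conditions describe the null hypothesis. The first is used for the projected statistic.

**Condition 3.** For some $p>2$, $\mathbb E|\varepsilon_1|^p<\infty$ and the strong mixing coefficients satisfy $\sum_j\alpha(j)^{1-2/p}<\infty$. Moreover $\|\mu_0\|<B$, $P\varepsilon\Phi=0$ and $P\varepsilon h=0$. For every $y\in\mathbb K$, the sequence $\varepsilon_i\langle q_i,y\rangle$ is serially uncorrelated.

For the recursive statistic, let $\mathcal F_i=\sigma(Z_j:j\le i)$, and let $\mathbb E_i$ be expectation given $\mathcal F_{i-1}$ and $X_i$. Put
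$$W_i=\mathbb E_i\partial^2\ell_{\mu_0}(Z_i),\qquad \zeta_i=W_i\,\Phi(X_i)\otimes q_i .$$
By the definition of $\Pi$, the $\zeta_i$ have mean zero.

**Condition 4.** The sequence $(Z_i)$ is ergodic, $\|\mu_0\|\le B$, $\mathbb E_i\varepsilon_i=0$ and $\mathbb E_i\varepsilon_i^2\lesssim1$. The series $\sum_{j\ge1}\mathbb E[\zeta_j\mid\mathcal F_0]$ converges in mean square.

For independent data, every term of this series is zero. Section 4.1 gives other sufficient conditions.

### 3.2 Testing Functional Restrictions

We say that a pair $(T_n,\Omega_n)$ has the *oracle property* if:

- $T_n=n^{-1/2}\sum_{i=1}^n\varepsilon_iq_i+o_p(1)$ in $\mathbb K$;
- $T_n$ converges weakly to a centered Gaussian element with covariance $\Omega$;
- $\Omega_n\to\Omega$ in trace norm, in probability.

**Theorem 1.** *Suppose that Conditions 1, 2 and 3 hold and that $\Pi h\in\mathcal R_0\otimes\mathbb K$. If $\rho\to0$ and $\liminf\rho\sqrt n>0$, then $(\hat T_n,\hat\Omega_n)$ has the oracle property.*

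The assumption on $\Pi h$ cannot be dropped.

**Proposition 1.** *For every $\eta>1$ there is an i.i.d. Gaussian regression model with one instrument, satisfying Conditions 1–4 of Sancetta (2016) with exponent $\eta$, for which the following holds. The null is true and $\|\mu_0\|<B$. Yet $|\hat T_n|\to\infty$ in probability and $\hat\Omega_n=O_p(1)$ whenever $\liminf\rho\sqrt n>0$.*

This covers all penalties allowed in Theorem 4 and Corollary 2 of that paper. Those results should therefore be read with $\Pi h\in\mathcal R_0$ as an assumption. It is implicit there in the definition of the projection, and it is used in Lemma 10.

The recursive statistic does not need this assumption.

**Theorem 2.** *Under Conditions 1, 2 and 4, $(\tilde T_n,\tilde\Omega_n)$ has the oracle property.*

Critical values are obtained by simulation. Let $\omega_j$ and $\omega_{nj}$ be the decreasingly ordered eigenvalues of $\Omega$ and $\Omega_n$. Let $N_j$ be i.i.d. standard normal variables, independent of the data.

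**Corollary 1.** *If $(T_n,\Omega_n)$ has the oracle property, then $|T_n|^2\to S=\sum_j\omega_jN_j^2$ in distribution, and $\sum_j|\omega_{nj}-\omega_j|\to0$ in probability.*

*Suppose also that $\Omega\ne0$. The test that compares $|T_n|^2$ with a conditional quantile of $\sum_j\omega_{nj}N_j^2$ has rejection probability tending to its nominal level. Along any contiguous sequence of alternatives, its power differs by $o(1)$ from that of the infeasible test based on $n^{-1/2}\sum_i\varepsilon_iq_i$ and $\Omega$.*

## 4 Discussion

### 4.1 Remarks on Conditions

Once $\Pi h$ is taken to lie in the null RKHS, the assumptions of Sancetta (2016, Theorem 4) imply those of Theorem 1. We have removed eigenvalue decay, bounded features, compactness of $\mathcal X$, and the restriction on correlation between additive components. The score needs $p$ moments instead of $2p$. The window $n^{-(2\eta-1)/(4\eta)}\ll\rho\ll n^{-1/(2\eta)}$ becomes $n^{-1/2}\lesssim\rho\ll1$.

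Conditions 3 and 4 are not nested. Condition 4 requires a correctly specified conditional score with bounded conditional variance. On the other hand, it allows $\mu_0$ on the boundary of the ball, and it needs neither mixing nor higher moments.

Under Condition 2, replacing $W_j$ by $\partial^2\ell_{\mu_0}(Z_j)$ does not change $\mathbb E[\zeta_j\mid\mathcal F_0]$. Hence the series in Condition 4 converges in each of the following cases.

- The maximal correlations between $\mathcal F_0$ and $Z_j$ are summable. This includes Markov chains whose transition operator is a strict contraction on mean zero functions in $L_2$. Nothing is then required of $\Pi h$.
- For some $p\in(2,\infty]$, $q\in L_p$ and $\sum_j\alpha(j)^{1/2-1/p}<\infty$. To see this, apply (A.1) below to $\zeta_j$ and $\mathbb E[\zeta_j\mid\mathcal F_0]$.

If $\mathcal R_0$ is dense among the square integrable functions of a subvector of $X$, then $\Pi h$ is a weighted conditional mean. In that case $q$ is bounded and we may take $p=\infty$.

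The model in Proposition 1 satisfies Conditions 1, 2 and 4, so the recursive test is valid there. All our limits are for a fixed null law and sequences contiguous to it. We do not claim uniformity over designs.

### 4.2 Remarks on Power

Consider i.i.d. Gaussian regression with loss $(y-t)^2/2$ and regression function $\mu_0+n^{-1/2}\mu_1$, where $\mu_1\in L_2(P)$. By Le Cam's third lemma, the Gaussian limit of $\tilde T_n$ is shifted by $-P\mu_1q=-P(\mu_1-\Pi\mu_1)h$. If $h$ is the feature map of an RKHS that is dense in $L_2(P)$, the shift vanishes only when $\mu_1$ is in the $L_2$ closure of the null model.

Consistency against fixed alternatives can be secured by a screening rule in the spirit of Fan et al. (2015): reject also when $m^{1/4}|P_m\partial\ell_{\hat\mu_m}h|^2>1$. Section A.6 shows that, in the setting of Theorem 2, this does not affect Corollary 1. It also shows that the rule detects every stationary ergodic alternative with integrable scores and $\inf_{\mu\in\mathcal R_0(B)}|P\partial\ell_\mu h|>0$.

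## 5 Further Remarks: Extension to the Quantile Loss

For the absolute loss, Sancetta (2016, Section 6.2) obtains estimation results when $\eta>3/2$. No feasible test is given, because the projection involves an unknown conditional density. The recursion avoids estimating that density as a function of $x$.

Fix $\tau\in(0,1)$ and let $L(z,t)=(y-t)(\tau-1\{y\le t\})$, so that $\varepsilon_i=1\{Y_i\le\mu_0(X_i)\}-\tau$. In Section 2.3 use
$$m=\lfloor n/\ln n\rfloor,\qquad b=n^{-1/5},\qquad \bar w=1/b,\qquad \gamma=1,$$
$$\psi_i=1\{Y_i\le t_i\}-\tau,\qquad \hat W_i=b^{-1}1\{t_i<Y_i\le t_i+b\}.$$

**Condition 5.** The following hold.

1. On a fixed open interval containing $[-B,B]$, the law of $Y_i$ given $\mathcal F_{i-1}$ and $X_i$ has a density $\mathrm{pdf}_i$. This density is bounded, bounded away from zero and Lipschitz, with nonrandom constants.
2. $\sum_j\alpha(j)<\infty$.
3. For some $\beta\in(2/5,1]$, $|f|_\infty\lesssim|f|_2^\beta\|f\|^{1-\beta}$ for all $f\in\mathcal R_0$.
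4. The covering numbers of the unit ball satisfy $\int_0^1\sqrt{\ln N(\epsilon,\mathcal R_0(1),|\cdot|_\infty)}\,d\epsilon<\infty$.

Set $W_i=\mathrm{pdf}_i(\mu_0(X_i))$ and $w(x)=\mathbb E[W_i\mid X_i=x]$, and define $\Pi$, $q$, $\zeta_i$ and $\Omega$ accordingly. The criteria of Section 4.1 apply when $W_i$ is a function of $X_i$.

**Theorem 3.** *For the quantile loss, under Conditions 1, 4 and 5, $(\tilde T_n,\tilde\Omega_n)$ has the oracle property.*

**Example 1.** Let $\mathcal R_0$ be the additive Sobolev space of order $s>1/2$ on $[0,1]^K$, and let $X$ have a density bounded away from zero. The entropy of the unit ball is of order $\epsilon^{-1/s}$. Components centered under Lebesgue measure are orthogonal under that measure, so the Gagliardo–Nirenberg inequality applied to each gives $\beta=1-1/(2s)$. Points 3 and 4 of Condition 5 therefore hold for $s>5/6$, which includes $s=1$. We do not claim that this threshold is sharp.

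## Appendix: Proofs

### A.1 Preliminary Results

Let $\mathcal R_+$ be the orthogonal complement of the null space of $\Sigma$. Then $\Phi(X)\in\mathcal R_+$ almost surely. Let $Q_J$ project on the first $J$ eigenvectors of $\Sigma$, with eigenvalues $\sigma_1\ge\dots\ge\sigma_J>0$. If $\Sigma$ has finite rank, $J$ stops at that rank. The ergodic theorem in the space of Hilbert–Schmidt operators gives $\|\Sigma_n-\Sigma\|_{op}\to0$ almost surely.

We use the covariance inequality of Dehling and Philipp (1982). Let $\xi,\xi'$ be Hilbert space valued and measurable for two sigma fields with strong mixing coefficient $\alpha$. If $1/p+1/p'<1$, then
$$|\mathbb E\langle\xi,\xi'\rangle-\langle\mathbb E\xi,\mathbb E\xi'\rangle|\lesssim\alpha^{1-1/p-1/p'}|\xi|_p|\xi'|_{p'}. \tag{A.1}$$
Under Condition 3, every centered Hilbert space valued $\xi(Z)\in L_p$ therefore satisfies
$$\mathbb E\|\sqrt nP_n\xi\|^2\lesssim|\xi|_p^2. \tag{A.2}$$

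**Lemma 1.** *Suppose Conditions 1 and 3. Let $\xi(Z)\in L_p$ be centered, with values in $\mathcal R_+$ or $\mathcal R_+\otimes\mathbb K$. If random functions $\delta_n\in\mathcal R_0(2B)$ satisfy $P_n\delta_n^2=o_p(1)$, then $\langle\sqrt nP_n\xi,\delta_n\rangle=o_p(1)$.*

**Proof.** For fixed $J$,
$$\sigma_J\|Q_J\delta_n\|^2\le P\delta_n^2\le P_n\delta_n^2+4B^2\|\Sigma_n-\Sigma\|_{op}=o_p(1).$$
The norm of the quantity in the lemma is at most
$$\|\sqrt nP_n\xi\|\,\|Q_J\delta_n\|+2B\|\sqrt nP_n(I-Q_J)\xi\|.$$
The first term is $o_p(1)$. By (A.2) and dominated convergence, the second tends to zero in mean square as $J$ increases, uniformly in $n$. ∎

**Lemma 2.** *Suppose either Condition 3 with bounded $q$, or Condition 4. Let $T_n=n^{-1/2}\sum_{i\le n}\varepsilon_iq_i+o_p(1)$. For some $0\le m=o(n)$, let $\Omega_n$ be the average of $\xi_{ni}\otimes\xi_{ni}$ over $m<i\le n$, where*
$$\sum_{i=m+1}^n|\xi_{ni}-\varepsilon_iq_i|^2=o_p(n).$$
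*Then $(T_n,\Omega_n)$ has the oracle property.*

**Proof.** Each sequence $\varepsilon_i\langle q_i,y\rangle$ obeys the central limit theorem with variance $\langle y,\Omega y\rangle$. In the first case this is the theorem of Ibragimov (1962) for centered stationary $L_p$ sequences with $\sum\alpha(j)^{1-2/p}<\infty$. In the second it is the theorem of Billingsley (1961) for square integrable, stationary, ergodic martingale differences.

The coordinates of the normalized sum beyond the $J$th have mean square norm tending to zero as $J\to\infty$, uniformly in $n$. This follows from (A.2) in the first case and from orthogonality in the second. Weak convergence in $\mathbb K$ follows.

By the ergodic theorem, the average of $\varepsilon_i^2q_i\otimes q_i$ converges to $\Omega$ in trace norm. The trace norm of $x\otimes x-y\otimes y$ is at most $|x-y|(|x|+|y|)$. The Cauchy–Schwarz inequality completes the proof. ∎

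**Lemma 3.** *Suppose Conditions 1 and 2, let $\|\mu_0\|\le B$, and put $\delta=\hat\mu_n-\mu_0$. There is a random $\lambda\ge0$ such that $P_n\partial\ell_{\hat\mu_n}\Phi=-\lambda\hat\mu_n$ and*
$$\lambda B(B-\|\mu_0\|)+cP_n\delta^2\le-P_n\varepsilon\delta. \tag{A.3}$$

**Proof.** The identity is the first order condition on a ball, and $\lambda=0$ unless $\|\hat\mu_n\|=B$. Taking its inner product with $\delta$ gives
$$P_n\varepsilon\delta+cP_n\delta^2\le P_n\partial\ell_{\hat\mu_n}\delta=-\lambda\langle\hat\mu_n,\delta\rangle\le-\lambda B(B-\|\mu_0\|).\qquad∎$$

### A.2 Proof of Theorem 1

By (A.2), the right side of (A.3) is $O_p(n^{-1/2})$. Hence $P_n\delta^2=o_p(1)$. Lemma 1 with $\xi=\varepsilon\Phi$ then shows that this right side is $o_p(n^{-1/2})$. Since $\|\mu_0\|<B$,
$$\lambda+P_n\delta^2=o_p(n^{-1/2}). \tag{A.4}$$

Put $g=\Pi h$ and $f=\hat g-g$. Here $q$ is bounded, so $\xi=\partial^2\ell_{\mu_0}\Phi\otimes q$ is bounded and centered. Comparing the ridge objective at $\hat g$ and at $g$ gives
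$$cP_n|f|^2+\rho\|\hat g\|^2\le2P_n\partial^2\ell_{\hat\mu_n}\langle q,f\rangle+\rho\|g\|^2 .$$
By Condition 2, the first term on the right is at most a constant times
$$\|P_n\xi\|\,\|f\|+(P_n\delta^2)^{1/2}(P_n|f|^2)^{1/2}.$$
Using (A.2), (A.4) and Young's inequality, we obtain
$$\tfrac c2P_n|f|^2+\rho\|\hat g\|^2\le O_p(n^{-1/2})(1+\|\hat g\|)+\rho\|g\|^2 .$$
Since $n^{-1/2}=O(\rho)$, it follows that $\|f\|=O_p(1)$ and $P_n|f|^2=O_p(\rho)=o_p(1)$.

Now $h-\hat g=q-f$. Taylor's theorem and Lemma 3 give
$$\hat T_n=\sqrt nP_n\varepsilon q+\langle\sqrt nP_n\xi,\delta\rangle+O(\sqrt nP_n\delta^2)+\sqrt n\,\lambda\langle f,\hat\mu_n\rangle .$$
The last three terms are $o_p(1)$ by Lemma 1 and (A.4).

For the covariance, for any $M>0$,
$$P_n|\partial\ell_{\hat\mu_n}(q-f)-\varepsilon q|^2\lesssim(1+\|f\|^2)P_n\delta^2+M^2P_n|f|^2+\|f\|^2P_n\varepsilon^21\{|\varepsilon|>M\}.$$
Let $n\to\infty$ and then $M\to\infty$. Lemma 2 applies. ∎

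### A.3 Proof of Proposition 1

**The model.** Let $\mathcal X=(\{0\}\cup\{1/j:j\ge1\})\times\{-1,1\}$, which is compact. Let $\Pr(X^{(1)}=1/j)=p_j\propto j^{-3/2}$ with $\sum_jp_j=1$, and let $X^{(2)}$ be an independent symmetric sign. With $\varphi_j(x)=1\{x^{(1)}=1/j\}$, take
$$C(x,x')=\sum_jj^{-2\eta}\varphi_j(x)\varphi_j(x'),\qquad \mu_0=\sum_jj^{-\eta-2/3}\varphi_j,\qquad h(x)=1+x^{(2)} .$$
Let $Y-\mu_0(X)$ be standard normal and independent of $X$. Use the loss $(y-t)^2/2$ and $B=2$. Then $\|\mu_0\|^2=\sum_jj^{-4/3}<B^2$.

The functions $h,\varphi_1,\varphi_2,\dots$ are continuous, uniformly bounded and linearly independent. Thus the conditions of Sancetta (2016) hold with one additive component and unrestricted kernel $C(x,x')+h(x)h(x')$. However, $\Pi h=1$ almost surely, and no element of $\mathcal R_0$ has this property.

Let $\hat p_j=P_n\varphi_j$. Sums over $j$ below are restricted to occupied cells. The mean response in cell $j$ is
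$$\bar Y_j=j^{-\eta-2/3}+\xi_j/\sqrt{n\hat p_j},$$
where the $\xi_j$ are i.i.d. standard normal given the covariates. By Lemma 3, the fitted value in that cell is $(1-\pi_j)\bar Y_j$, with
$$\pi_j=\frac{\lambda}{\lambda+\hat p_jj^{-2\eta}} .$$

**A lower bound on the shrinkage.** Let $l=\lfloor n^a\rfloor$, where
$$\frac1{2\eta+5/2}<a<\frac1{2\eta+7/3}.$$
By Chebyshev's inequality and a union bound, $p_j/2\le\hat p_j\le2p_j$ for all $j\in[l,2l]$, except on an event of probability $O(l^{5/2}/n)=o(1)$.

Suppose that these bounds hold and that $\lambda\le\min_{l\le j\le2l}\hat p_jj^{-2\eta}$. Then $\pi_j\le1/2$ on this range, so
$$B^2\ge\|\hat\mu_n\|^2\gtrsim n^{-1}l^{2\eta+3/2}\sum_{j=l}^{2l}n\hat p_j\bar Y_j^2 .$$
The sum is conditionally noncentral chi-square with $l+1$ degrees of freedom, and $l^{2\eta+5/2}/n\to\infty$. So this inequality has probability tending to zero. Hence, with probability tending to one, $\lambda$ exceeds the minimum above, and $\pi_j\gtrsim1$ for all $j\in[l,2l]$.

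**The mean residual diverges.** We have
$$\sqrt nP_n(Y-\hat\mu_n)=\sqrt n\sum_j\hat p_j\pi_jj^{-\eta-2/3}+\sum_j\pi_j\sqrt{\hat p_j}\,\xi_j .$$
With probability tending to one, the first term is $\gtrsim\sqrt n\,l^{-\eta-7/6}\to\infty$.

For the second term, order the cells by increasing $\hat p_jj^{-2\eta}$. This order depends only on the covariates, and it makes $\pi_j\in[0,1]$ nonincreasing whatever the value of $\lambda$. Summation by parts bounds the term by the largest absolute partial sum of $\sqrt{\hat p_j}\xi_j$. This is $O_p(1)$ by Kolmogorov's inequality.

**The other terms are bounded.** Write $\delta_j$ for the value of $\delta$ in cell $j$. By (A.3),
$$\begin{aligned}\lambda B(B-\|\mu_0\|)&\le\sum_j\big(\sqrt{\hat p_j/n}\,\xi_j\delta_j-\hat p_j\delta_j^2\big)\\&\le\frac1{4n}\sum_{j\le n^{1/4}}\xi_j^2+\frac{2B}{\sqrt n}\Big(\sum_{j>n^{1/4}}\hat p_jj^{-2\eta}\xi_j^2\Big)^{1/2}=O_p(n^{-3/4}).\end{aligned}$$
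Also $\rho\|\hat g\|^2\le P_nh^2\le4$, so $\|\hat g\|=O(n^{1/4})$. Therefore
$$\sqrt nP_n(Y-\hat\mu_n)\hat g=\sqrt n\,\lambda\langle\hat\mu_n,\hat g\rangle=O_p(1).$$
Next,
$$\sqrt nP_n(Y-\hat\mu_n)X^{(2)}=-\sqrt nP_n\varepsilon X^{(2)}-\langle\sqrt nP_nX^{(2)}\Phi,\delta\rangle=O_p(1),$$
because both averages have centered, square integrable i.i.d. terms. Since $h-\hat g=1+X^{(2)}-\hat g$, we conclude that $|\hat T_n|\to\infty$ in probability.

In each cell, $\hat g$ shrinks the cell mean of $h$ towards zero. Hence $0\le\hat g\le2$ and $\hat\Omega_n=O_p(1)$. ∎

### A.4 Proof of Theorem 2

In this section, sums run over $m<i\le n$. Put
$$\delta=\hat\mu_m-\mu_0,\qquad u_i=t_i-\mu_0(X_i),\qquad v_i=r_i-q_i .$$
The variables $r_i,a_i,t_i,u_i,v_i,\kappa_i,V_i,s_i$ are all determined by $\mathcal F_{i-1}$ and $X_i$.

#### A.4.1 Properties Used in the Proof

We list the properties that the argument needs, so that it can be reused for Theorem 3. We allow $\bar w\ge1$ to depend on $n$, and we use a deterministic $b\ge0$ with $b\to0$ and $nb^4=O(\bar w)$. For Theorem 2, $b=0$.

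**(P1)** $0\le\hat W_i\le\bar w$, $\;c\le\mathbb E_i\hat W_i\lesssim1$, and $|\mathbb E_i\hat W_i-W_i|\lesssim|u_i|+b$.

**(P2)** $u_i\mathbb E_i\psi_i\ge cu_i^2$, $\;|\mathbb E_i\psi_i-W_iu_i|\lesssim u_i^2$, $\;|\psi_i-\varepsilon_i|\lesssim1$, and $\mathbb E_i|\psi_i-\varepsilon_i|\lesssim|u_i|$.

**(P3)** $A$ is $\mathcal F_m$-measurable, $A\ge I$, and $\|A\|_{op}$ has a deterministic $o(n)$ bound. Moreover $\kappa_i\le1/2$ and $\|\delta\|_A=O_p(1)$.

**(P4)** For every stationary square integrable sequence $\xi_i$ in $\mathcal R_+$ or $\mathcal R_+\otimes\mathbb K$, $\;\mathbb E\sum\|A^{-1/2}\xi_i\|^2=o(n)$.

**(P5)** For every stationary integrable sequence $\chi_i\ge0$, $\;\mathbb E\sum\chi_i\kappa_i=o(n)$.

Note that (P2) and Condition 4 give $\mathbb E_i\psi_i^2\lesssim1$.

**Lemma 4.** *Under the conditions of Theorem 2, (P1)–(P5) hold.*

**Proof.** (P1) and (P2) follow from Condition 2, Taylor's theorem and $\mathbb E_i\varepsilon_i=0$.

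Since $2\bar wI\le A\le(2\bar w+\sqrt m)I$, only the last claim of (P3) needs proof. By (A.3) and orthogonality of martingale differences,
$$cP_m\delta^2\le2B\|P_m\varepsilon\Phi\|=O_p(m^{-1/2}).$$
So $\|\delta\|_A^2=\gamma\|\delta\|^2+\sqrt mP_m\delta^2=O_p(1)$.

For (P4), note that $A\ge I+\sqrt m\Sigma_m$ and that $A$ commutes with $\Sigma_m$. Hence
$$\sigma_J\|A^{-1/2}Q_J\|_{op}\le\|A^{-1/2}\Sigma\|_{op}\le m^{-1/4}+\|\Sigma_m-\Sigma\|_{op}\to0$$
almost surely. Moreover,
$$\frac1n\sum\|A^{-1/2}\xi_i\|^2\le2\|A^{-1/2}Q_J\|_{op}^2\,\frac1n\sum\|\xi_i\|^2+\frac2n\sum\|(I-Q_J)\xi_i\|^2 .$$
The operator norm is at most one and the averages are uniformly integrable. So the first term has mean tending to zero for fixed $J$. The mean of the second is at most $2\mathbb E\|(I-Q_J)\xi_1\|^2$, which vanishes as $J$ increases.

Finally, (P5) is (P4) for $\xi_i=\chi_i^{1/2}\Phi(X_i)$, because $\bar w$ is fixed. ∎

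The rest of the proof uses only Conditions 1 and 4 and (P1)–(P5). For fixed $n$, the $\nu_i$ and $r_i$ are bounded and the $\theta_i$ are square integrable, so the expectations below exist.

#### A.4.2 The Two Recursions

**Lemma 5.** $\;\mathbb E\|\nu_n\|_A^2+\mathbb E\sum|r_i|^2+\mathbb E\sum\|\nu_i-\nu_{i-1}\|_A^2=O(n)$.

**Proof.** By (1), (P1) and (P3),
$$\|\nu_i-\nu_{i-1}\|_A^2=\hat W_i^2k(X_i,X_i)|r_i|^2\le\hat W_i\kappa_i|r_i|^2\le\tfrac12\hat W_i|r_i|^2. \tag{A.5}$$
By the reproducing property,
$$\|\nu_i\|_A^2-\|\nu_{i-1}\|_A^2\le2\hat W_i\langle r_i,h(X_i)-r_i\rangle+\tfrac12\hat W_i|r_i|^2\le\hat W_i\big(2|h(X_i)|^2-|r_i|^2\big).$$
Sum over $i$ and take expectations. This bounds $\mathbb E\|\nu_n\|_A^2+\mathbb E\sum\hat W_i|r_i|^2$ by $O(n)$. Now use $\mathbb E_i\hat W_i\ge c$ and (A.5). ∎

**Lemma 6.** *Let $D_n=\sum a_iu_i^2$. Then*
$$D_n=O_p(1)\,\bar w^{-1/2}(nV_n)^{1/4}. \tag{A.6}$$
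*Moreover, $\mathbb E\sum|u_i||q_i|^2=o(n)$.*

**Proof.** Recall that $|\mu_0(X_i)|\le B$. If $u_i\ne0$, then $\theta_{i-1}(X_i)-\mu_0(X_i)$ has the sign of $u_i$ and at least its modulus. If $u_i=0$, then $\mathbb E_i\psi_i=0$. In both cases (P2) gives
$$\{\theta_{i-1}(X_i)-\mu_0(X_i)\}\,\mathbb E_i\psi_i\ge cu_i^2 .$$
Expanding the square in (2), we find a constant $c_1$ such that
$$\mathbb E_i\|\theta_i-\mu_0\|_A^2\le\|\theta_{i-1}-\mu_0\|_A^2-2cs_ia_iu_i^2+c_1\frac{V_i-V_{i-1}}{\sqrt{nV_i}} .$$
The fractions sum to at most $2\sqrt{V_n/n}$, and $\mathbb EV_n=O(n)$ by Lemma 5.

Multiply by the indicator of the $\mathcal F_m$-measurable event $\{\|\delta\|_A\le M\}$, sum, and take expectations. On that event, $\sum s_ia_iu_i^2$ has expectation $\lesssim M^2+1$. Since $\|\delta\|_A=O_p(1)$, we get $\sum s_ia_iu_i^2=O_p(1)$. The $s_i$ are nonincreasing, which proves (A.6).

In particular $\sum u_i^2=O_p(\sqrt n)$. As $|u_i|\le2B$, this implies $\mathbb E\sum|u_i|=o(n)$. The last claim follows from
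$$|u_i||q_i|^2\le M|u_i|+2B|q_i|^21\{|q_i|^2>M\}$$
on letting $n\to\infty$ and then $M\to\infty$. ∎

The next lemma is the central step. It shows that the corrected instruments are consistent and that their accumulated imbalance is $o_p(\sqrt n)$.

**Lemma 7.** $\;\mathbb E\|\nu_n\|_A^2+\mathbb E\sum|v_i|^2=o(n)$, *and* $D_n=o_p(\sqrt{n/\bar w})$.

**Proof.** Fix $\epsilon>0$ and a nonrandom $f\in\mathcal R_0\otimes\mathbb K$ with $P|\Pi h-f|^2\le\epsilon$. By (P3), $\|f\|_A^2=o(n)$. Put
$$\phi_i=(\Pi h-f)(X_i),\qquad d_i=(\nu_{i-1}-f)(X_i)=\phi_i-v_i .$$
By (1) and (A.5),
$$\|\nu_i-f\|_A^2-\|\nu_{i-1}-f\|_A^2\le2\hat W_i\langle q_i+v_i,d_i\rangle+\hat W_i\kappa_i|r_i|^2 .$$
We have $2\langle v_i,d_i\rangle\le2|\phi_i|^2-\frac32|v_i|^2$ and $\kappa_i|r_i|^2\le2\kappa_i|q_i|^2+|v_i|^2$. Summing gives
$$\|\nu_n-f\|_A^2+\frac12\sum\hat W_i|v_i|^2\le\|f\|_A^2+2\sum\hat W_i\big(|\phi_i|^2+\kappa_i|q_i|^2\big)+2\sum\hat W_i\langle q_i,d_i\rangle. \tag{A.7}$$
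By (P1) and (P5), the first two terms on the right have expectation $\lesssim n\epsilon+o(n)$. We show that the last has expectation $o(n)$.

Lemma 5 gives $\mathbb E\sum|d_i|^2=O(n)$. Conditioning with $\mathbb E_i$, and using (P1) and Lemma 6,
$$\Big|\mathbb E\sum(\hat W_i-W_i)\langle q_i,d_i\rangle\Big|\lesssim\Big(\mathbb E\sum(|u_i|+b)^2|q_i|^2\Big)^{1/2}\Big(\mathbb E\sum|d_i|^2\Big)^{1/2}=o(n).$$
Since $\mathbb E\zeta_i=0$ and $f$ is nonrandom, $\mathbb EW_i\langle q_i,d_i\rangle=\mathbb E\langle\zeta_i,\nu_{i-1}\rangle$.

Define $U_i=\sum_{j>i}\mathbb E[\zeta_j\mid\mathcal F_i]$. By Condition 4, this is a stationary square integrable sequence in $\mathcal R_+\otimes\mathbb K$, and $U_{i-1}=\mathbb E[\zeta_i+U_i\mid\mathcal F_{i-1}]$. The function $\nu_{i-1}$ is $\mathcal F_{i-1}$-measurable and $\nu_m=0$. Summation by parts therefore gives
$$\mathbb E\sum\langle\zeta_i,\nu_{i-1}\rangle=\mathbb E\sum\langle U_{i-1}-U_i,\nu_{i-1}\rangle=\mathbb E\sum\langle U_i,\nu_i-\nu_{i-1}\rangle-\mathbb E\langle U_n,\nu_n\rangle .$$
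The last term is $O(\sqrt n)$ by Lemma 5. The preceding one is bounded in absolute value by
$$\Big(\mathbb E\sum\|A^{-1/2}U_i\|^2\Big)^{1/2}\Big(\mathbb E\sum\|\nu_i-\nu_{i-1}\|_A^2\Big)^{1/2},$$
which is $o(n)$ by (P4) and Lemma 5.

Taking expectations in (A.7) and using $\mathbb E_i\hat W_i\ge c$, we obtain
$$\mathbb E\|\nu_n\|_A^2+\mathbb E\sum|v_i|^2\lesssim n\epsilon+o(n),$$
with a constant that does not depend on $\epsilon$. This proves the first claim.

By that claim and (P5),
$$\mathbb EV_n\le1+3\,\mathbb E\sum(1+|q_i|^2+|v_i|^2)\kappa_i=o(n).$$
The second claim now follows from (A.6). ∎

#### A.4.3 The Test Statistic

Let $\Delta_i=\psi_i-\varepsilon_i-\hat W_iu_i$. Then $e_i=\varepsilon_i+\hat W_i\delta(X_i)+\Delta_i$, so
$$\sum e_ir_i-\sum\varepsilon_iq_i=\sum\varepsilon_iv_i+\sum\hat W_i\delta(X_i)r_i+\sum(\mathbb E_i\Delta_i)r_i+\sum(\Delta_i-\mathbb E_i\Delta_i)r_i. \tag{A.8}$$
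By (P1) and (P2),
$$|\mathbb E_i\Delta_i|\lesssim u_i^2+b|u_i|,\qquad \mathbb E_i|\Delta_i|\lesssim|u_i|,\qquad \mathbb E_i\Delta_i^2\lesssim|u_i|+\bar wu_i^2 .$$
Put $M_n=\sqrt{n/\bar w}$. Then $D_n=o_p(M_n)$, $b^2M_n=O(1)$ and $\sum a_i^2=O_p(n)$. We show that each term on the right of (A.8) is $o_p(\sqrt n)$.

*First term.* It is a martingale, with mean square norm $\lesssim\mathbb E\sum|v_i|^2=o(n)$.

*Second term.* By (1), $A\nu_n=\sum\hat W_i\Phi(X_i)\otimes r_i$. So the term equals $\langle A\nu_n,\delta\rangle$. Its norm is at most $\|\nu_n\|_A\|\delta\|_A=o_p(\sqrt n)$.

*Third term.* Its norm is at most a constant times
$$D_n+b\Big(D_n\sum a_i\Big)^{1/2}=o_p(M_n)+o_p\big(b\sqrt{M_nn}\big)=o_p(\sqrt n).$$

*Fourth term.* Split the sum according to whether $a_i\le M_n$. Both parts are martingales. For the part with $a_i\le M_n$, the conditional second moments sum to at most a constant times
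$$\sum|u_i||q_i|^2+\sum|v_i|^2+\bar wM_nD_n=o_p(n).$$
For the other part, the conditional first absolute moments sum to at most a constant times
$$\sum a_i|u_i|1\{a_i>M_n\}\le D_n^{1/2}\Big(M_n^{-1}\sum a_i^2\Big)^{1/2}=o_p(\sqrt n).$$
Stop the two martingales just before these predictable sums exceed $\epsilon^2n$ and $\epsilon\sqrt n$, respectively. The probability of stopping tends to zero, and each stopped sum has expected norm at most $\epsilon\sqrt n$. As $\epsilon$ is arbitrary, both parts are $o_p(\sqrt n)$.

The first $m$ terms $\varepsilon_iq_i$ sum to $O_p(\sqrt m)$, and $m=o(n)$. Hence
$$\tilde T_n=n^{-1/2}\sum_{i=1}^n\varepsilon_iq_i+o_p(1).$$
Finally, (P2) and Lemmas 6 and 7 give
$$\mathbb E\sum|\psi_ir_i-\varepsilon_iq_i|^2\lesssim\mathbb E\sum|v_i|^2+\mathbb E\sum|u_i||q_i|^2=o(n).$$
Lemma 2 completes the proof. ∎

### A.5 Proof of Theorem 3

Here $nb^4=\bar w$, so it suffices to verify (P1)–(P5). For large $n$,
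$$\mathbb E_i\hat W_i=\frac1b\int_{t_i}^{t_i+b}\mathrm{pdf}_i(y)\,dy,\qquad \mathbb E_i\psi_i=\int_{\mu_0(X_i)}^{t_i}\mathrm{pdf}_i(y)\,dy,\qquad \mathbb E_i|\psi_i-\varepsilon_i|=|\mathbb E_i\psi_i| .$$
These identities and Condition 5 give (P1) and (P2), with $c$ the lower bound on the density.

To control $\delta=\hat\mu_m-\mu_0$, define for $\mu\in\mathcal R_0(B)$
$$\mathbb M(\mu)=m^{-1/2}\sum_{i\le m}\big\{(\ell_\mu-\ell_{\mu_0})(Z_i)-\mathbb E_i(\ell_\mu-\ell_{\mu_0})(Z_i)\big\}.$$
Up to the factor $m^{-1/2}$, the increment $\mathbb M(\mu)-\mathbb M(\mu')$ is a sum of martingale differences bounded by $2|\mu-\mu'|_\infty$. By Azuma's inequality, $\mathbb M$ is sub-Gaussian for a multiple of the supremum metric. The expected supremum of such a process is bounded by a multiple of the entropy integral (van der Vaart and Wellner, 1996, Corollary 2.2.8). So $\sup_\mu|\mathbb M(\mu)|=O_p(1)$.

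We also have $\mathbb E_i(\ell_\mu-\ell_{\mu_0})(Z_i)\ge\frac c2(\mu-\mu_0)^2(X_i)$. Since $P_m\ell_{\hat\mu_m}\le P_m\ell_{\mu_0}$, it follows that $P_m\delta^2=O_p(m^{-1/2})$. Hence $\|\delta\|_A=O_p(1)$.

Next, (A.1) with $p=p'=\infty$ gives $\|\Sigma_m-\Sigma\|_{op}=O_p(m^{-1/2})$. Thus $Pf^2\le O_p(m^{-1/2})\|f\|_A^2$, uniformly in $f\in\mathcal R_0$. By Point 3 of Condition 5,
$$\bar w\sup_xk(x,x)=\bar w\sup_{\|f\|_A\le1}|f|_\infty^2=O_p\big(n^{1/5}m^{-\beta/2}\big)=o_p(1).$$
On the $\mathcal F_m$-measurable event where the left side exceeds $1/2$, replace $A$ by $2\bar wA$. This changes the statistics only with probability tending to zero, and (P3) now holds.

The proof of (P4) in Lemma 4 is unchanged. Finally, $\max_i\kappa_i$ is bounded and tends to zero in probability, so (P5) follows from uniform integrability. Sections A.4.2 and A.4.3 now apply. ∎

### A.6 Proof of Corollary 1 and of the Claims in Section 4.2

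The limit of $|T_n|^2$ follows from the continuous mapping theorem. By Lidskii's inequality, $\sum_j|\omega_{nj}-\omega_j|$ is at most the trace norm of $\Omega_n-\Omega$. This sum also bounds the conditional mean of $|\sum_j(\omega_{nj}-\omega_j)N_j^2|$.

If $\Omega\ne0$, the distribution function of $S$ is continuous and strictly increasing on $(0,\infty)$. Hence the simulated quantiles are consistent, which gives the level. The feasible and infeasible tests then disagree with null probability tending to zero. By contiguity, the same holds along the alternatives. This proves Corollary 1.

For the screening rule, the conditions of Theorem 2 give
$$|P_m\partial\ell_{\hat\mu_m}h|\lesssim|P_m\varepsilon h|+(P_m\delta^2)^{1/2}=O_p(m^{-1/4}).$$
So the rule rejects with probability tending to zero under the null and under contiguous alternatives.

Under a fixed ergodic alternative, for $\mu\in\mathcal R_0(B)$,
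$$|\partial\ell_\mu-\partial\ell_{Q_J\mu}|\le\bar wB\|(I-Q_J)\Phi\|,$$
and the right side has mean tending to zero as $J$ increases. The set $Q_J\mathcal R_0(B)$ is compact and $\partial\ell_\mu h$ is Lipschitz in $\mu$. The ergodic theorem therefore gives
$$\sup_{\mu\in\mathcal R_0(B)}|(P_m-P)\partial\ell_\mu h|\to0$$
almost surely. If $\inf_{\mu\in\mathcal R_0(B)}|P\partial\ell_\mu h|>0$, the rule rejects with probability tending to one. ∎
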